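\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\OPT}{OPT}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\all}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof That Zero-Cost Equilibrium Transition\\ Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator pays one row player and $k$ identical column players to move, round by round, from one pure Nash equilibrium to another. Huang, Wang, Wei and Zhang proved that it is NP-complete to decide whether this can be done at no cost. We give a simpler proof of their theorem. Hardness comes from a game in which the target row is a best response exactly when the column players' strategies form a set cover. Membership in NP comes from one shortcut rule. The reduction also shows that the problem is W[2]-hard in $k$. Separately, we give short proofs of their results on constant parameters, on additive approximation, and on the case where the players choose points on a line and the row player minimizes total distance. In that case, the column players' payoffs need not be single-peaked.
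\end{abstract}

\section{Introduction}

Players who only respond to what they last observed can remain at a poor equilibrium indefinitely. A service provider stays with an old standard because its customers use it, and the customers stay because the provider does. A temporary subsidy can break the deadlock, and it can be withdrawn once a better equilibrium is reached. It is then natural to ask how small the subsidy can be.

\citet{HWWZ} formalize this question for a row player with $m$ strategies who faces $k$ column players with $n$ strategies each. In every round, a mediator prescribes strategies and pays each player the shortfall relative to a best response to the previous round. Their main theorem, Theorem~1 of their paper, states that deciding whether the minimum total payment is zero is NP-complete. Their inapproximability result follows from it, and their algorithms are responses to it. The purpose of this paper is to prove that theorem more simply.

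\subsection{Our contribution}

\begin{itemize}
\item We prove the NP-completeness theorem in its original form (Theorem~\ref{thm:main}). The proof needs no lemma and uses only the NP-hardness of SET COVER. It yields the same inapproximability result, and also W[2]-hardness in $k$.
\item We reprove that the problem with a general budget is NP-complete for $m=2$, and that it is solvable in polynomial time for constant $k$ or $n$.
\item We reprove the additive approximation, with error $2(m-1)(\|R\|+\|C\|)$. Here $R$ and $C$ are the payoff matrices, and $\|\cdot\|$ is the sum of the absolute values of the entries.
\item When all players choose from the same points on a line and the row player minimizes its total distance to the others, we find an optimal scheme in polynomial time for every matrix $C$.
\end{itemize}
The first item is the main one, and its proof does not depend on the others.

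The original hardness proof rewards the row player for naming an element that lies in many of the sets chosen by the column players. The best-response conditions are then packing constraints. To extract a cover, that proof first excludes a special starting strategy by a penalty. It then shows that the chosen triples are distinct, shows that they are disjoint, and counts their elements. We reverse the sign and reward the row player for naming an element that has been missed. The best-response conditions are now the covering constraints themselves, so none of these steps is needed. The special starting row and column also disappear, since the column players simply begin at the empty set and finish at the whole universe.

Membership in NP requires a bound on the number of rounds. In the original paper, such a bound comes from Theorem~6, which rests on a path decomposition, a reconstruction algorithm and four cases. We only use the observation that a path can be shortened whenever the row player makes the same move twice.

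\subsection{Related Work}

The closest work is that of \citet{HWWZ}, whose proof is the only earlier one we know. We refer to their results by the numbering of the arXiv version. We keep the outline of their reduction: elements are rows, sets are columns, a target row unlocks a target column, and a cover yields a three-step path. For the supplementary results we use their alternating paths and their plan of combining linear programming with shortest paths. Our Lemma~\ref{lem:path} is a streamlined form of their Corollary~2, and we prove it in full.

Reductions from SET COVER are well established in game theory. \citet{GZ} use one for equilibria of small support, and the idea of letting a player profit from an uncovered element already appears there. \citet{CS} use SET COVER for pure Bayes--Nash equilibria, and \citet{BPS} use it for subsidies in cost-sharing games. Our argument for $m=2$ uses the encoding of sets by digits from \citet{Karp}. Our argument on the line uses the classical pairing of points around a median, which \citet{GeZa} study on trees.

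Other models of influence through payments include the one-shot promises of \citet{MT}. \citet{SKT} move cryptocurrency miners between equilibria by temporary rewards, and \citet{Zhang} steer no-regret learners.

\section{Preliminary}

We use the model of \citet{HWWZ}. A game is given by rational $m\times n$ matrices $R$ and $C$ and the number $k$ of column players. All strategies are pure. The row player picks a row $r$, and the column players pick a \emph{profile} $X=(c_1,\dots,c_k)$ of columns. Column player $l$ receives $C(r,c_l)$, and the row player receives $R(r,X)=\sum_l R(r,c_l)$. We write $\all{c}$ for the profile $(c,\dots,c)$. A pair $(r,X)$ is an \emph{equilibrium} if every $(r,c_l)$ is a Nash equilibrium of the bimatrix game $(R,C)$.

The rewards needed to obtain $r$ in response to $X$, and $X$ in response to $r$, are
\[
T_X(r)=\max_z R(z,X)-R(r,X),\qquad
T_r(X)=k\max_q C(r,q)-\sum_{l=1}^k C(r,c_l).
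\]
Each is nonnegative and vanishes exactly on best responses. In particular, both vanish at an equilibrium.

Fix an initial equilibrium $(r_0,X_0)$ and a target equilibrium $(r^*,X^*)$. A \emph{transformation path} is a sequence $(r_0,X_0)\to\dots\to(r_L,X_L)=(r^*,X^*)$. Its cost is
\[
\sum_{t=0}^{L-1}\bigl(T_{r_t}(X_{t+1})+T_{X_t}(r_{t+1})\bigr).
\]
Thus a path has cost zero exactly when every player always best responds to the previous round. Let $\OPT$ be the least cost of a transformation path.

\medskip
\noindent\textbf{Problem 1:} TRANSITION $(k,m,n,T)$.\\
\textbf{Input:} The matrices $R,C$, the two equilibria listed player by player, and a budget $T$.\\
\textbf{Output:} Whether $\OPT\le T$.

\section{Complexity Results}

We first prove the main theorem. We then give a formula for $\OPT$ and apply it to the cases in which one parameter is constant.

\subsection{General Values of $k$, $m$, and $n$}

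We reduce from the following NP-complete problem \citep{Karp}.

\medskip
\noindent\textbf{Problem 2:} SET COVER.\\
\textbf{Input:} A finite set $U$, a family $\F$ of subsets of $U$, and an integer $k$ with $1\le k\le |U|$.\\
\textbf{Output:} Whether $U$ is the union of at most $k$ members of $\F$.

\begin{theorem}\label{thm:main}
TRANSITION $(k,m,n,0)$ is NP-complete.
\end{theorem}

\begin{proof}
\textbf{Membership.} If a path has $(r_s,r_{s+1})=(r_t,r_{t+1})$ with $s<t$, jump from $(r_s,X_s)$ directly to $(r_{t+1},X_{t+1})$. The jump costs $T_{r_t}(X_{t+1})+T_{X_s}(r_{s+1})$, and both terms were paid in the steps it replaces. Hence some optimal path has at most $m^2$ steps, and it serves as a certificate for any budget.

\medskip
\noindent\textbf{Reduction.} Take an instance of SET COVER. We may assume that $\emptyset\in\F$, and that $U\notin\F$, since otherwise the answer is YES. There are $k$ column players. The rows are the elements of $U$ and one more row $r^*$. The columns are the sets in $\F\cup\{U\}$. Row $r^*$ is zero in both matrices. For an element $u$ and a column $S$, put
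\[
R(u,S)=1-k\,[u\in S],\qquad C(u,S)=-[S=U],
\]
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. The initial pair is $(r_0,\all{\emptyset})$ for an arbitrary $r_0\in U$, and the target is $(r^*,\all{U})$. Both are equilibria. Indeed, the column players receive their maximum payoff $0$, every element is a best response to $\emptyset$, and $r^*$ is a best response to $U$ because $1-k\le0$.

\medskip
\noindent\textbf{Reduction correctness.} If an element $u$ lies in exactly $d$ of the $k$ sets of a profile $X$, then $R(u,X)=k(1-d)$. This exceeds $R(r^*,X)=0$ exactly when $d=0$. Therefore
\begin{equation}\label{eq:key}
r^*\text{ is a best response to }X\quad\Longleftrightarrow\quad X\text{ covers }U.
\end{equation}

If $X\in\F^k$ covers $U$, then
\[
(r_0,\all{\emptyset})\to(r_0,X)\to(r^*,X)\to(r^*,\all{U})
\]
has cost zero, by \eqref{eq:key} and because $U$ is played only in response to $r^*$.

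Conversely, take a path of cost zero. Its last profile covers $U$ and its first does not. Let $X_t$ be the earliest profile that covers $U$. The row $r_{t-1}$ is either $r_0$ or a best response to the non-covering profile $X_{t-2}$, so $r_{t-1}\ne r^*$ by \eqref{eq:key}. Hence the column $U$ is not a best response to $r_{t-1}$, and the cover $X_t$ consists of members of $\F$.
\end{proof}

The problem does not require the players to prefer the target, but this is easily arranged. Adding $2$ to column $U$ of $R$ and $1$ to row $r^*$ of $C$ changes no reward and makes the target strictly better for everyone.

The first assertion below is the statement that \citet[Corollary~1]{HWWZ} call APX-hardness.

\begin{corollary}\label{cor:hard}
For every $\alpha\ge1$, it is NP-hard to find a transformation path of cost at most $\alpha\cdot\OPT$. Moreover, TRANSITION $(k,m,n,0)$ is W[2]-hard with parameter $k$.
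\end{corollary}

\begin{proof}
Such a path has cost zero exactly when $\OPT=0$. For the second assertion, SET COVER is W[2]-hard with parameter $k$ \citep[Chapter~13]{Cygan}, and the reduction preserves $k$.
\end{proof}

\subsection{Alternating Paths}

The remaining results concern general budgets. For rows $i,j$ and a profile $X$, define
\[
f_{ij}(X)=T_i(X)+T_X(j),\qquad w_{ij}=\min_X f_{ij}(X).
\]
Thus $f_{ij}(X)$ is the cost of the alternating path $i\to X\to j$. Let $D$ be the distance from $r_0$ to $r^*$ in the complete directed graph on the rows, with loops allowed and with weights $w_{ij}$.

\begin{lemma}\label{lem:path}
We have $\OPT=2D$. Moreover, any walk $r_0=i_0,\dots,i_d=r^*$ and profiles $Y_1,\dots,Y_d$ yield an explicit transformation path of cost $2\sum_{s=1}^d f_{i_{s-1}i_s}(Y_s)$.
\end{lemma}

\begin{proof}
Given a transformation path, set $r_{-1}=r_0$ and $r_{L+1}=r^*$. Since $T_{r_0}(X_0)=T_{X^*}(r^*)=0$, its cost can be regrouped as
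\begin{equation}\label{eq:regroup}
\sum_{t=0}^{L} f_{r_{t-1}r_{t+1}}(X_t).
\end{equation}
The even-indexed terms of $r_{-1},\dots,r_{L+1}$ form a walk from $r_0$ to $r^*$, and so do the odd-indexed terms. Hence the cost is at least $2D$.

Given a walk and profiles, let the two sides take turns:
\[
(i_0,X_0)\to(i_0,Y_1)\to(i_1,Y_1)\to(i_1,Y_2)\to\dots\to(i_d,Y_d)\to(i_d,X^*).
\]
In \eqref{eq:regroup}, the two end profiles contribute zero, and each $Y_s$ contributes $f_{i_{s-1}i_s}(Y_s)$ twice. A shortest walk with minimizing profiles gives cost $2D$.
\end{proof}

\subsection{When One of $k$, $m$, $n$ Is a Constant}

\begin{theorem}\label{thm:two}
TRANSITION $(k,2,n,T)$ is NP-complete, with the payoffs and $T$ given in binary.
\end{theorem}

\begin{proof}
Membership was shown in the proof of Theorem~\ref{thm:main}. We reduce from the NP-complete problem EXACT COVER \citep{Karp}: given a family $\F$ of subsets of $U=\{0,\dots,k-1\}$, decide whether some subfamily partitions $U$.

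Put $a_S=\sum_{u\in S}(k+1)^u$ and $B=a_U$. The columns are the numbers $0$, $B+1$, and $a_S$ for $S\in\F$. Adding at most $k$ numbers $a_S$ produces no carry in base $k+1$. So an exact cover exists if and only if some profile of $k$ columns has sum $B$. Define
\[
R(1,a)=2(B/k-a),\qquad C(1,a)=-a,\qquad R(2,a)=C(2,a)=0.
\]
The pairs $(1,\all{0})$ and $(2,\all{B+1})$ are equilibria, and we take them as the initial and target pairs. A profile $X$ with sum $\sigma$ has
\[
f_{12}(X)=\sigma+\max\{0,\,2(B-\sigma)\}=B+|\sigma-B|.
\]
By Lemma~\ref{lem:path}, $\OPT=2w_{12}$, which is at most $2B$ exactly when an exact cover exists.
\end{proof}

\begin{theorem}\label{thm:fixed}
An optimal transformation path can be found with $O(m^2n^k)$ arithmetic operations when $k$ is constant, and with $O(m^2k^n)$ when $n$ is constant.
\end{theorem}

\begin{proof}
The value $f_{ij}(X)$ depends only on the multiset of columns in $X$, and there are at most $\min\{n^k,(k+1)^n\}$ such multisets. Once the row maxima of $C$ are known, all values $f_{ij}(X)$ for one multiset take $O(m^2)$ operations in either case. Enumeration therefore gives the weights $w_{ij}$ and their minimizers. Apply Dijkstra's algorithm and Lemma~\ref{lem:path}.
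\end{proof}

\section{Approximation Results}

Let $\|M\|$ be the sum of the absolute values of the entries of a matrix $M$. \citet[Theorem~8]{HWWZ} obtain additive error $2m(2\|R\|+\|C\|)$ by solving $m$ linear programs for each pair of rows. (They describe the norm as the sum of the entries, which is the same for nonnegative payoffs.) Because $f_{ij}$ is convex, one linear program for each pair is enough.

\begin{theorem}\label{thm:approx}
A transformation path of cost at most $\OPT+2(m-1)(\|R\|+\|C\|)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Put $E=\|R\|+\|C\|$. Describe a profile by the number $x_q$ of players on each column $q\in\{1,\dots,n\}$. Then
\[
f_{ij}(x)=k\max_q C(i,q)+\max_z\sum_{q=1}^n x_q\bigl(R(z,q)-R(j,q)-C(i,q)\bigr).
\]
This is a maximum of $m$ affine functions. So one linear program finds a minimizer $x$ over the real vectors with $x\ge0$ and $\sum_q x_q=k$. Round the partial sums in the standard way:
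\[
y_q=\lfloor x_1+\dots+x_q\rfloor-\lfloor x_1+\dots+x_{q-1}\rfloor .
\]
The $y_q$ are nonnegative integers with sum $k$, and $|y_q-x_q|<1$. The $z$-th affine function therefore changes by at most
\[
\sum_q|R(z,q)-R(j,q)|+\sum_q|C(i,q)|\le E,
\]
since the first sum either vanishes or involves two different rows of $R$. Thus $y$ is a profile with $f_{ij}(y)\le w_{ij}+E$.

Do this for all $i,j$, and use the values $f_{ij}(y)$ as new edge weights. Some shortest path for the old weights has at most $m-1$ edges, so the new distance is at most $D+(m-1)E$. Lemma~\ref{lem:path} turns a shortest path for the new weights into the required transformation path.
\end{proof}

\section{Tractable Cases}

\citet[Theorem~9]{HWWZ} prove the next result when $C(r,c)=g(|r-c|)$ for a decreasing function $g$ with $g(0)=0$. They locate an optimal profile by an exchange argument. Pairing the column players avoids both that argument and the assumption on $C$.

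\begin{theorem}\label{thm:line}
Suppose that the rows and the columns are the same finite set of rational points on a line, and that $R(r,c)=-|r-c|$. Then, for every matrix $C$, an optimal transformation path can be found in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path}, it suffices to minimize each $f_{ij}$. Fix $i,j$, and put $h=\lfloor k/2\rfloor$ and
\[
\varphi(c)=\max_q C(i,q)-C(i,c)+|j-c|,\qquad
\psi(c,c')=\varphi(c)+\varphi(c')-|c-c'|.
\]
For a profile $X$ sorted as $c_1\le\dots\le c_k$, we have
\begin{equation}\label{eq:line}
f_{ij}(X)=\sum_l\varphi(c_l)-\min_z\sum_l|z-c_l|.
\end{equation}
The minimum is attained at a median and equals $\sum_{l\le h}|c_l-c_{k+1-l}|$. Pairing $c_l$ with $c_{k+1-l}$ gives
\[
f_{ij}(X)\ge h\min\psi+(k-2h)\min\varphi .
\]
Now take $h$ copies of a pair $(c,c')$ that minimizes $\psi$, where $c=c'$ is allowed. If $k$ is odd, add one minimizer of $\varphi$. For this profile, the triangle inequality shows that the minimum in \eqref{eq:line} is at least $h|c-c'|$. So the profile attains the lower bound, and it is found by inspecting $n^2$ pairs.
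\end{proof}

\section{Conclusions and Future Work}

The hardness of zero-cost equilibrium transition comes down to the equivalence \eqref{eq:key}: making the target row a best response is a set cover problem. The same reduction shows that the algorithm for constant $k$ cannot be improved to a fixed-parameter algorithm unless $\mathrm{FPT}=\mathrm{W}[2]$. For general budgets, the work lies in minimizing the functions $f_{ij}$ over profiles. It would be interesting to know which metrics other than the line allow this in polynomial time for arbitrary column payoffs, and how small an additive error is achievable in general.

\begin{thebibliography}{10}

\bibitem[Balcan et~al.(2024)]{BPS}
Balcan, M.-F.; Pozzi, M.; and Sharma, D. 2024.
Subsidy design for better social outcomes. arXiv:2409.03129.

\bibitem[Conitzer and Sandholm(2002)]{CS}
Conitzer, V.; and Sandholm, T. 2002.
Complexity results about Nash equilibria. arXiv:cs/0205074.

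\bibitem[Cygan et~al.(2015)]{Cygan}
Cygan, M.; Fomin, F.~V.; Kowalik, {\L}.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2015.
\emph{Parameterized Algorithms}. Springer.

\bibitem[Gerstel and Zaks(1994)]{GeZa}
Gerstel, O.; and Zaks, S. 1994.
A new characterization of tree medians with applications to distributed sorting.
\emph{Networks}, 24(1): 23--29.

\bibitem[Gilboa and Zemel(1989)]{GZ}
Gilboa, I.; and Zemel, E. 1989.
Nash and correlated equilibria: Some complexity considerations.
\emph{Games and Economic Behavior}, 1(1): 80--93.

\bibitem[Huang et~al.(2024)]{HWWZ}
Huang, H.; Wang, Z.; Wei, Z.; and Zhang, J. 2024.
Cost minimization for equilibrium transition.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 38(9). arXiv:2312.07603.

\bibitem[Karp(1972)]{Karp}
Karp, R.~M. 1972.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, 85--103. Plenum Press.

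\bibitem[Monderer and Tennenholtz(2004)]{MT}
Monderer, D.; and Tennenholtz, M. 2004.
K-implementation.
\emph{Journal of Artificial Intelligence Research}, 21: 37--62.

\bibitem[Spiegelman et~al.(2018)]{SKT}
Spiegelman, A.; Keidar, I.; and Tennenholtz, M. 2018.
Game of coins. arXiv:1805.08979.

\bibitem[Zhang et~al.(2023)]{Zhang}
Zhang, B.~H.; Farina, G.; Anagnostides, I.; Cacciamani, F.; McAleer, S.~M.; Haupt, A.~A.; Celli, A.; Gatti, N.; Conitzer, V.; and Sandholm, T. 2023.
Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

\end{thebibliography}

\end{document}
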